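# One Estimate Is Enough: A Short Proof of the Bias Floor in Inverse-Probability-Weighted Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server can compensate for non-representative participation by weighting each client update by an inverse inclusion probability. Morishita (2026) bounds the last-iterate error of this method, under relative weight error $\epsilon_w$, by a transient term, a variance term, and a *bias floor* of order $\epsilon_w^2G^2/\mu$. We give a short proof of this decomposition. A single inequality for the largest root-mean-square displacement of a client controls both the bias and the variance of the server update, and one descent step then gives the finite-step bound. The printed finite-step statement is false without three corrections, and we show by quadratic examples that each is needed. Applying the same estimate to a Moreau envelope proves the main-text rate in full, with the original variance constant and no further assumption on the problem.

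## 1 Introduction

In federated learning (FL), a server improves a model by combining local updates from the clients that are available (McMahan et al., 2017). When some clients are included more often than others, the server can divide each update by an estimated inclusion probability. Errors in these estimates move the limit of training away from the population optimum.

Morishita (2026) quantifies this effect for the algorithm FedIPW. The result appears there as an order bound (Theorem 6.1) and as a finite-step bound (Theorem D.6). Its proof uses five lemmas. It splits the update noise into two parts, bounds client drift by induction, and carries the drift through a four-step descent argument.

Most of this work can be avoided. A client's update is its final displacement, and its drift consists of its earlier displacements. A bound on the *largest* displacement therefore handles both. This paper makes three contributions.

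1. **A one-lemma proof.** We obtain the finite-step bound, with explicit constants, from one displacement estimate and one descent step. Appendix A contains the entire argument.

2. **The full order bound.** Tuning the step size in the printed finite-step bound gives $V/(\mu^2R)$, whereas Theorem 6.1 claims $V/(\mu R)$. We prove the claimed rate by changing only the potential in the descent step.

3. **Necessary corrections.** The printed finite-step bound lacks a smoothness factor, a drift term, and a restriction on the local step size. We give a counterexample for each omission.

## 2 Related Work

**Local training with partial participation.** Analyses of FedAvg usually estimate gradient noise, sampling error, and client drift separately (Karimireddy et al., 2020). A recent example is Wang et al. (2026), who reach a one-round inequality through seven lemmas, for uniform sampling and a more general noise model. Bounding drift in terms of itself and rearranging is a known alternative to induction; see Li and Lyu (2023). We use the maximum-norm form of this device, familiar from a priori estimates for differential equations.

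**Biased gradients and last iterates.** Our descent step is that of Ajalloeian and Stich (2020, Section 4.1). For the sharper rate we use a Moreau envelope whose parameter vanishes at the horizon. We take this potential from Condat and Richtárik (2026), who build on an observation of Grimmer and Shen (2026). Those works treat unbiased gradients and convex objectives. We adapt the argument to strong convexity and to bias and variance that grow with the objective gap. Both steps are proved below.

**Closest work.** The algorithm, assumptions, and decomposition are due to Morishita (2026), and we know of no other proof of that theorem. Our proof differs in three ways. It never splits the update noise. It needs no drift recursion. Finally, local iterates do not appear in the descent argument.

## 3 Problem Formulation and Assumptions

The objective is $F=\frac1N\sum_{i=1}^N f_i$ on $\mathbb R^m$, with minimum $F^\star$. In round $r$, client $i$ sets $y_{i,0}=\theta_r$ and takes $K$ steps $y_{i,k+1}=y_{i,k}-\eta g_i(y_{i,k})$. For the analysis, these local runs are defined for all clients.

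Let $A_{i,r}\in\{0,1\}$ indicate inclusion, and let $\widehat p_{i,r}$ be the server's estimate of the inclusion probability $p_{i,r}$. With server step size $\gamma\ge1$ and effective step size $\widetilde\eta:=K\gamma\eta$, the update is

$$
\theta_{r+1}=\theta_r-\widetilde\eta\,u,\qquad
u:=\frac1N\sum_{i=1}^N\frac{A_{i,r}}{\widehat p_{i,r}}\,v_i,\qquad
v_i:=\frac{\theta_r-y_{i,K}}{K\eta}.
$$

We use Assumptions D.1–D.5 of Morishita (2026).

**Assumption 3.1 (Regularity).** Every $\nabla f_i$ is $L$-Lipschitz, and $F$ is $\mu$-strongly convex. The $f_i$ need not be convex.

**Assumption 3.2 (Gradient noise).** Each call to $g_i$ is unbiased for $\nabla f_i$, has variance at most $\sigma^2$, and uses fresh randomness, independently across clients.

**Assumption 3.3 (Heterogeneity).** For some $G\ge0$, some $B\ge1$, and every $\theta$,
$$\frac1N\sum_i\|\nabla f_i(\theta)\|^2\le G^2+2LB^2\bigl(F(\theta)-F^\star\bigr).$$

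**Assumption 3.4 (Overlap and weight error).** We have $p_{i,r},\widehat p_{i,r}\ge p_{\min}>0$. The ratio $\rho_{i,r}:=p_{i,r}/\widehat p_{i,r}$ satisfies $|\rho_{i,r}-1|\le\epsilon_w\le1/2$.

**Assumption 3.5 (Selection).** The information at the start of round $r$ determines $\theta_r$ and all $p_{i,r},\widehat p_{i,r}$. Given this information, the $A_{i,r}$ are independent Bernoulli$(p_{i,r})$ variables, independent of the round's gradient noise.

Assumption 3.5 is stated in the conditional form used in the original proof (Lemma D.8 there).

Write $h_r:=E[F(\theta_r)-F^\star]$ and

$$
\kappa:=\frac L\mu,\qquad n:=Np_{\min},\qquad \nu^2:=G^2+\frac{\sigma^2}{K},\qquad \delta:=(K-1)\eta L\le\frac{L\widetilde\eta}{\gamma}.
$$

In this notation, Morishita's step-size and variance constants are

$$
c_0:=8\Bigl(1+\frac{\kappa B^2}{n}\Bigr),\qquad V:=\frac{\nu^2}{n}+\frac{L\sigma^2}{K\gamma^2}.
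$$

## 4 Optimization Error under Inexact Weights

Inexact weights distort a client's contribution by a relative amount $\epsilon_w$. Local steps distort it by a relative amount of order $\delta$. The two quantities therefore obey the same smallness condition:

$$
\widetilde\eta\le\frac1{c_0L},\qquad \max\{\epsilon_w^2,\delta^2\}\le\frac{c_{\rm abs}}{\kappa B^2}. \tag{1}
$$

**Theorem 4.1 (Bias floor; finite-step form).** Suppose Assumptions 3.1–3.5 hold, and (1) holds with $c_{\rm abs}=1/40$. Then, for every $R$,

$$
h_R\le\Bigl(1-\frac{\mu\widetilde\eta}{8}\Bigr)^Rh_0+\frac{16\,\widetilde\eta\,V'}{\mu}+\frac{8\,\epsilon_w^2G^2}{\mu},
\qquad V':=L\nu^2\Bigl(\frac1n+\frac1{\gamma^2}\Bigr).
$$

The proof is in Appendix A. The constant $c_0$, the contraction factor, the condition on $\epsilon_w$, and the floor are those of Morishita's Theorem D.6. The statements differ in three places:

- **(a)** The term $\nu^2/n$ of $V$ is multiplied by $L$.
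- **(b)** The local step size must satisfy the condition on $\delta$ in (1).
- **(c)** The variance constant includes the drift term $LG^2/\gamma^2$.

If $\gamma^2\ge n$, only (a) matters. In that case $\delta^2\le1/(c_0^2n)\le1/(64\kappa B^2)$ holds automatically, and $V'\le2L\nu^2/n$. In general all three changes are needed.

**Proposition 4.2 (Necessity of the corrections).** If any one of (a), (b), and (c) is undone, Theorem 4.1 becomes false, even with $16$ and $8$ replaced by an arbitrary universal constant.

Appendix C gives the examples.

Tuning $\widetilde\eta$ in Theorem 4.1 already gives a bound of the form in Morishita's Theorem 6.1, with variance constant $V'/\mu$. The next theorem gives it with the original $V$, so the main-text result needs no correction.

**Theorem 4.3 (Bias floor; order form).** Suppose Assumptions 3.1–3.5 hold and $\epsilon_w^2\le c_{\rm abs}/(\kappa B^2)$ with $c_{\rm abs}=1/5000$. There is a problem-dependent constant $c>0$ such that, for every $R\ge1$, an explicit horizon-dependent step size $\widetilde\eta\le1/(c_0L)$ gives

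$$
h_R\le \widetilde O\Bigl(\frac{V}{\mu R}\Bigr)+h_0e^{-cR}+\frac{80\,\epsilon_w^2G^2}{\mu}.
$$

Here $\widetilde O$ hides a universal constant times $\log(1+\kappa)\log(e+\mu Rh_0/V)$. The first term is zero if $V=0$.

Appendix B gives the step size, the constant $c$, and the proof.

## 5 Discussion

The proof is short because it bounds each client's variance by its uncentered second moment. This costs nothing in the final bound, which already contains a sampling term of that size. The second moment and the drift are then controlled by the same number.

The analysis inherits one modeling limitation. Under Assumption 3.5, $p_{i,r}$ is the inclusion probability given the past. If enrollment is drawn once and then frozen, this assumption is an idealization, and neither proof accounts for the sampling error of that single draw.

## A Proof of the Finite-Step Bound

Fix a round $r$, drop its index, and let $E_r$ denote expectation given the start of the round. Set

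$$
x:=\theta_r,\qquad h:=F(x)-F^\star,\qquad b:=E_ru-\nabla F(x),\qquad \operatorname{Var}u:=E_r\|u-E_ru\|^2 .
$$

Also set $\beta:=\epsilon_w^2G^2+6\delta^2\nu^2$ and $\lambda:=1-\mu\widetilde\eta/8$.

### A.1 The displacement estimate

**Lemma A.1 (Bias and variance).** Under Assumptions 3.1–3.5 and (1),

$$
\|b\|^2\le2\beta+28c_{\rm abs}\,\mu h,\qquad \operatorname{Var}u\le\frac{4\nu^2}{n}+\frac{\mu h}{L\widetilde\eta}.
$$

*Proof.* Define
$$
m_i:=\frac1{K\eta}\max_{0\le k\le K}\bigl(E_r\|x-y_{i,k}\|^2\bigr)^{1/2}.
$$
This is finite because the gradients are Lipschitz and the noise is square-integrable. For $k\le K$,

$$
\frac{x-y_{i,k}}{K\eta}=\frac kK\nabla f_i(x)+\frac1K\sum_{0\le j<k}\bigl[g_i(y_{i,j})-\nabla f_i(y_{i,j})\bigr]+\frac1K\sum_{0<j<k}\bigl[\nabla f_i(y_{i,j})-\nabla f_i(x)\bigr]. \tag{2}
$$

The second term is a sum of martingale differences, so it has mean zero and root-mean-square norm at most $\sigma/\sqrt K$. By smoothness, the third has root-mean-square norm at most $(K-1)L\eta\,m_i=\delta m_i$. The triangle inequality and the maximum over $k$ give

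$$
m_i\le\|\nabla f_i(x)\|+\frac{\sigma}{\sqrt K}+\delta m_i .
$$

We have $\delta\le L\widetilde\eta\le1/8$ and $2(8/7)^2\le8/3$. Rearranging, squaring, and applying Assumption 3.3 therefore gives

$$
\frac1N\sum_im_i^2\le\frac83\bigl(\nu^2+2LB^2h\bigr). \tag{3}
$$

**Variance.** The summands of $u$ are conditionally independent, and $A_i$ is conditionally independent of $v_i$. Moreover, $E_r\|v_i\|^2\le m_i^2$ and $E_r[(A_i/\widehat p_i)^2]=\rho_i/\widehat p_i\le3/(2p_{\min})$. Bounding each variance by a second moment,

$$
\operatorname{Var}u\le\frac{3}{2N^2p_{\min}}\sum_im_i^2\le\frac{4\nu^2}{n}+\frac{8LB^2}{n}\,h .
$$

The claim follows because $8LB^2/n\le\mu c_0\le\mu/(L\widetilde\eta)$.

**Bias.** Taking expectations in (2) at $k=K$ gives $\|E_rv_i-\nabla f_i(x)\|\le\delta m_i$. Since $b=\frac1N\sum_i(\rho_iE_rv_i-\nabla f_i(x))$, Jensen's inequality, Assumption 3.3, and (3) give

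$$
\|b\|^2\le\frac1N\sum_i\Bigl(\epsilon_w\|\nabla f_i(x)\|+\tfrac32\delta m_i\Bigr)^2
\le2\epsilon_w^2(G^2+2LB^2h)+12\delta^2(\nu^2+2LB^2h).
$$

By (1), this is at most $2\beta+28c_{\rm abs}\mu h$. ∎

### A.2 The descent step

*Proof of Theorem 4.1.* Smoothness gives the first line below. The second uses $L\widetilde\eta\le1$ and completes the square:

$$
\begin{aligned}
E_rF(\theta_{r+1})-F^\star
&\le h-\widetilde\eta\langle\nabla F(x),E_ru\rangle+\frac{L\widetilde\eta^2}{2}\bigl(\|E_ru\|^2+\operatorname{Var}u\bigr)\\
&\le h-\frac{\widetilde\eta}{2}\|\nabla F(x)\|^2+\frac{\widetilde\eta}{2}\bigl(\|b\|^2+L\widetilde\eta\operatorname{Var}u\bigr).
\end{aligned}
$$

Insert Lemma A.1 and the strong-convexity bound $\|\nabla F(x)\|^2\ge2\mu h$. The coefficient of $\mu\widetilde\eta h$ is $-1+\frac{14}{40}+\frac12\le-\frac18$. Since $6\delta^2\le L\widetilde\eta/\gamma^2$, taking expectations gives

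$$
h_{r+1}\le\lambda h_r+\widetilde\eta\beta+\frac{2L\widetilde\eta^2\nu^2}{n}
\le\lambda h_r+\widetilde\eta\,\epsilon_w^2G^2+2\widetilde\eta^2V' .
$$

Iterating and using $\sum_{j\ge0}\lambda^j=8/(\mu\widetilde\eta)$ proves the theorem. ∎

## B Proof of the Order Bound

The descent step above charges the noise of every round at curvature $L$. A smoothed objective charges earlier rounds less. Throughout this appendix, $c_{\rm abs}=1/5000$.

### B.1 The smoothed objective

For $s>0$, define
$$
\Phi_s(x):=\min_y\Bigl\{F(y)-F^\star+\frac{\|x-y\|^2}{2s}\Bigr\}.
$$
Set $\Phi_0:=F-F^\star$ and $L_s:=L/(1+Ls)$. Testing $y=x$ shows that $\Phi_s(x)\le h$.

Fix $0\le s\le1/(2\mu)$, and let $z$ be the minimizer, with $z=x$ if $s=0$. Put $q:=\nabla F(z)$, $g:=\nabla F(x)$, and $D:=\langle g,q\rangle$. Optimality gives $x-z=sq$.

A convex $L$-smooth function satisfies $\|g-q\|^2\le L\langle g-q,x-z\rangle$ (Nesterov, 2018, Theorem 2.1.5). The right side equals $Ls(D-\|q\|^2)$. Hence $\|q\|^2\le D$, with equality when $s=0$, and $\|g\|^2\le(2+Ls)D$. Convexity and strong convexity give $F(x)-F(z)\le sD$ and $F(z)-F^\star\le\|q\|^2/(2\mu)$. Thus

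$$
\|q\|^2\le D,\qquad L_s\|g\|^2\le2LD,\qquad \mu h\le D. \tag{4}
$$

For every vector $d$ and every $t>s$, we also have

$$
\Phi_s(x+d)\le\Phi_s(x)+\langle q,d\rangle+\frac{L_s}{2}\|d\|^2,
\qquad
\Phi_s(x)\le\Phi_t(x)+\frac{t-s}{2}\|q\|^2. \tag{5}
$$

For the first inequality, test $y=z+d/(1+Ls)$ and use smoothness at $z$. For the second, replace $F$ in the definition of $\Phi_t$ by its tangent at $z$. This gives $\Phi_t(x)\ge F(z)-F^\star+(s-\frac t2)\|q\|^2$, while $\Phi_s(x)=F(z)-F^\star+\frac s2\|q\|^2$.

### B.2 Descent and choice of step size

**Proposition B.1 (Sharper variance term).** Under Assumptions 3.1–3.5 and (1),

$$
h_R\le\lambda^Rh_0+64\log(1+\kappa)\,\frac{\widetilde\eta\,\nu^2}{n}+\frac{80\beta}{\mu}.
$$

*Proof.* Apply (5) with $d=-\widetilde\eta u$. Using $-\langle q,b\rangle\le\|q\|^2/16+4\|b\|^2$, $\|g+b\|^2\le2\|g\|^2+2\|b\|^2$, and $L_s\widetilde\eta\le1$, we get

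$$
E_r\Phi_s(\theta_{r+1})\le\Phi_s(x)+\widetilde\eta\Bigl(-D+\frac{\|q\|^2}{16}+L_s\widetilde\eta\|g\|^2+5\|b\|^2+\frac{L_s\widetilde\eta}{2}\operatorname{Var}u\Bigr).
$$

By (4), Lemma A.1, and $L\widetilde\eta\le1/8$, the last four terms in the parentheses are respectively at most

$$
\frac D{16},\qquad \frac D4,\qquad 10\beta+\frac D{32},\qquad \frac{2L_s\widetilde\eta\nu^2}{n}+\frac D2 .
$$

The net coefficient of $\widetilde\eta D$ is $-5/32$. If $0<t-s\le\widetilde\eta/16$, then (4) and (5) give
$$\Phi_s(x)-\tfrac5{32}\widetilde\eta D\le\Phi_t(x)-\tfrac18\widetilde\eta D\le\lambda\Phi_t(x),$$
because $\mu\Phi_t(x)\le\mu h\le D$. Therefore

$$
E_r\Phi_s(\theta_{r+1})\le\lambda\Phi_t(\theta_r)+10\widetilde\eta\beta+\frac{2L_s\widetilde\eta^2\nu^2}{n}. \tag{6}
$$

Let $s_j:=(1-\lambda^j)/(2\mu)$, so that $s_0=0$ and $s_{j+1}-s_j=\lambda^j\widetilde\eta/16$. Use (6) with $(s,t)=(s_j,s_{j+1})$ in round $R-1-j$. Since $\Phi_{s_R}\le F-F^\star$, chaining these inequalities gives

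$$
h_R\le\lambda^Rh_0+\frac{80\beta}{\mu}+\frac{32\widetilde\eta\nu^2}{n}\sum_{j<R}(s_{j+1}-s_j)L_{s_j}.
$$

Because $L(s_{j+1}-s_j)\le1$, we have $L_{s_j}\le2L_s$ for $s\in[s_j,s_{j+1}]$. The sum is thus at most $2\int_0^{1/\mu}L_s\,ds=2\log(1+\kappa)$. ∎

*Proof of Theorem 4.3.* Set

$$
\bar\eta:=\frac1L\min\Bigl\{\frac1{c_0},\ \gamma\sqrt{\frac{c_{\rm abs}}{\kappa B^2}},\ \frac{\gamma^2}{\kappa n}\Bigr\},\qquad c:=\frac{\mu\bar\eta}{8}.
$$

For $\widetilde\eta\le\bar\eta$, the bound $\delta\le L\widetilde\eta/\gamma$ implies both (1) and $\delta^2/\mu\le\widetilde\eta/n$. Since $\nu^2/n\le V$, Proposition B.1 gives

$$
h_R\le h_0e^{-\mu\widetilde\eta R/8}+\bigl(480+64\log(1+\kappa)\bigr)\widetilde\eta V+\frac{80\,\epsilon_w^2G^2}{\mu}.
$$

If $V=0$, take $\widetilde\eta=\bar\eta$. Otherwise let $\ell:=\log(e+\mu Rh_0/V)$ and take $\widetilde\eta=\min\{\bar\eta,\,8\ell/(\mu R)\}$. The first term is then at most $h_0e^{-cR}+V/(\mu R)$. The second is at most a universal constant times $\ell\log(1+\kappa)\,V/(\mu R)$. ∎

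## C Necessity of the Corrections

*Proof of Proposition 4.2.* All three examples are one-dimensional, with $p_{i,r}=\widehat p_{i,r}=1$ and $\epsilon_w=0$.

**(a) The factor $L$.** Take $N=K=1$, $f_1(\theta)=L\theta^2/2$ with $L\ge1$, gradient noise uniform on $\{\pm1\}$, and $\theta_0=0$. Then $\mu=L$, $G=0$, $B=\sigma=1$, $\delta=0$, and $c_0=16$. Choose $\gamma^2=L$ and $\widetilde\eta=1/(16L)$.

One round gives $h_1=L\widetilde\eta^2/2=1/(512L)$. Without (a), the variance constant is $2$, and the bound with universal constant $C$ reads $h_1\le C/(8L^2)$. This fails for large $L$.

**A family for (b) and (c).** Take $K=2$, $\gamma=1$, $\sigma=0$, and $N$ even. For $\alpha,\tau\ge0$, assign each of the two losses
$$
f_\pm(\theta)=\frac{\theta^2}{2}\pm\Bigl(\frac{\alpha\theta^2}{2}+\tau\theta\Bigr)
$$
to half of the clients. Then $F(\theta)=\theta^2/2$, $\mu=1$, and $L=1+\alpha$. Averaging the two local runs gives

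$$
\theta_{r+1}=\bigl(1-2\eta+\eta^2(1+\alpha^2)\bigr)\theta_r+\eta^2\alpha\tau. \tag{7}
$$

This family exhibits two known effects: divergence caused by opposite curvatures (Zhang et al., 2020) and the shift of the fixed point caused by local steps (Charles and Konečný, 2020).

**(b) The condition on $\delta$.** Let $\tau=0$, $L>128$, and $N\ge L^2$. Assumption 3.3 holds with $G=0$ and $B^2=L$, so $c_0\le16$ and $V=V'=0$. Every $\eta$ with $4/L^2<\eta\le1/(32L)$ satisfies $\widetilde\eta\le1/(c_0L)$. Without (b), the theorem would give $h_R\to0$.

However, $1+\alpha^2\ge L^2/2$, so the multiplier in (7) exceeds one. The iterates diverge from every $\theta_0\ne0$. The inequality $\eta>4/L^2$ is equivalent to $\delta^2>16/(\kappa B^2)$, so the condition in (1) is sharp up to its constant on this family.

**(c) The drift term.** Let $\alpha=\tau=1$ and $N\ge4$. The mean squared gradient is $\theta^2+(\theta+1)^2\le2+3\theta^2$, so we may take $L=G^2=B^2=2$. Then $\eta=1/100$ satisfies (1) with $c_{\rm abs}=1/40$ for all such $N$.

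By (7), $\theta_r\to\eta/(2-2\eta)$. Hence $h_R$ has a positive limit independent of $N$. Without (c), the variance constant is $4/N$, and the bound fails for large $N$. ∎

**Remark C.1 (The exponent).** The constant $c$ in Theorem 4.3 is problem-dependent, as in Morishita's Theorem 6.1. The display after Theorem D.6 there has $\exp(-c\mu R/L)$ with universal $c$, which cannot hold. Take one noiseless client with $f_1(\theta)=\theta^2/2$ and known inclusion probability $p$. Then $V=\epsilon_w=0$ and $\mu=L$. With probability $(1-p)^R$ the client is never included, so $h_R\ge(1-p)^Rh_0$ for every step size, and $p$ can be arbitrarily small.
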